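\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\rd}{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A sharp threshold on relative gradient errors for adaptive\\
first-order methods, including AdaNorm, full and diagonal\\ AdaGrad and adaptive Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest relative gradient error tolerated by the adaptive methods of
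Gratton and Toint's ADPREC framework is determined for smooth nonconvex
problems, for every block-wise combination of AdaNorm, AdaGrad and adaptive
Muon. It is $\theta_*=1/\sqrt N$ for full and diagonal AdaGrad in $N$
variables, and $\theta_*=1/\sqrt L$ for $L\ge2$ AdaNorm or Muon blocks of equal
size. If $\theta$ is the relative error and $\Delta$ the initial objective gap,
the worst-case number of iterations needed to find an $\epsilon$-critical point
is of exact order $\Delta^{2\beta}\epsilon^{-2}$ for $\theta<\theta_*$, where
$\beta=(1-\theta^2)/(1-\theta^2/\theta_*^2)$. It is exponential in $\Delta$ for
$\theta=\theta_*$ and infinite for $\theta>\theta_*$. The upper bounds hold for
every stepsize and for biased stochastic oracles with two moments. With Muon
blocks, the threshold remains of the same order for unbiased oracles.
\end{abstract}

{\small\textbf{Keywords:} Nonconvex optimization, inexact gradients,
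worst-case complexity, AdaGrad, Muon.}

\section{Introduction}

This paper is concerned with the smooth and possibly nonconvex problem
\begin{equation}\label{problem}
\min_{X\in\R^N} f(X)
\end{equation}
when the gradient $G$ of $f$ is only available through an approximation $\tG$
whose error is a fraction of its size, that is
\begin{equation}\label{relerr}
\|\tG-G\|_*\le\theta\,\|\tG\|_* .
\end{equation}
Conditions of this kind, with $\tG$ or $G$ on the right-hand side and possibly
in mean square, are used to model rounding, compression and adaptive sampling.
Classical methods with suitably chosen parameters tolerate any $\theta<1$, in
any dimension. This is the case for trust-region methods \cite{Cart91} and for
deterministic and stochastic gradient descent \cite{ByrdChinNoceWu12,AjalStic20}.

Gratton and Toint \cite{GratToin26a} have recently gathered AdaNorm
\cite{WardWuBott19}, full and diagonal AdaGrad \cite{DuchHazaSing11}, an
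adaptive version of Muon \cite{Jordetal24} and all their block-wise
combinations in a single framework, called {\sf ADPREC}. Their theory allows
errors of size $\omega\|Z\|_*$, where $Z=\Gamma^{-1/2}\tG$ is the
\emph{preconditioned} gradient and $\omega$ is arbitrary. They point out, there
and in the asynchronous sequel \cite{GratToin26b}, that this resembles a
relative error condition because the preconditioner $\Gamma$ grows slowly.
However, their bound on $\Gamma^{1/2}$ grows faster than linearly with
$\omega$, and so does not show that any $\theta>0$ is acceptable for all
problems. We ask what happens when the preconditioner is removed from their
condition, and how the answer depends on the way blocks are combined.

Earlier results on relative errors in adaptive methods concern unbiased oracles
and Euclidean norms. The variance may then be an arbitrary multiple of
$\|G\|^2$ for AdaNorm \cite{Fawetal22,WangZhanMaChen23,AttiKore23}. The same is
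true for diagonal AdaGrad if the bound holds component-wise
\cite{WangZhanMaChen23} or almost surely \cite{HongLin24}. Biased oracles are
studied in \cite{Sureetal24}, where AdaGrad is shown to converge if the
stochastic gradients are bounded and the bias decays at a prescribed rate. We
know of no result identifying the persistent relative error which AdaGrad or
block-wise Muon can withstand.

Our contributions are as follows.
\begin{enumerate}
\item We associate with each combination of blocks an explicit number
  $\theta_*$, and prove convergence for relative errors up to $\theta_*$. For
  $\theta<\theta_*$, the complexity constant $\Theta_k$ of \cite{GratToin26a}
  is replaced by $\Theta_k^\beta$, with an explicit $\beta\ge1$. For
  $\theta=\theta_*$, it is replaced by an exponential of $\Theta_k$
  (Theorem~\ref{th:upper}).
\item We show that the threshold, the exponent $\beta$ and the exponential
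  growth are all sharp, for every combination (Theorem~\ref{th:lower}). Two
  AdaNorm blocks, each of which tolerates any $\theta<1$ on its own, may thus
  diverge when used together. The distortion between blocks which
  \cite{GratToin26a} rules out in its error model does occur for relative errors.
\item We show that, unlike for diagonal AdaGrad, unbiasedness does not remove
  the threshold for layer-wise Muon (Theorem~\ref{th:unbiased}).
\end{enumerate}

Section~\ref{sec:algo} recalls the framework and defines the threshold.
Convergence is analyzed in Section~\ref{sec:theory} and the matching lower
bounds are proved in Section~\ref{sec:sharp}. Section~\ref{sec:appl} discusses
specific algorithms and unbiased oracles, and Section~\ref{sec:concl} concludes.

\medskip\noindent
\textbf{Notations:} $\|\cdot\|_E$ is the Euclidean (Frobenius) norm,
$\|\cdot\|_s$ the spectral norm, $\preceq$ the L\"owner order and $e_i$ the
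$i$-th coordinate vector. The symbol $\kappa$ stands for a positive constant,
possibly different at each occurrence. Constants may depend on the blocks and
on the parameters $\eta,\varsigma,L_G,\omega$ and $\theta$ defined below, but
on nothing else.

\section{The framework and its threshold}\label{sec:algo}

As in \cite{GratToin26a}, the variables are split into blocks
$X=(X_1,\ldots,X_L)$ of dimensions $d_1,\ldots,d_L$, with $N=\sum_\ell d_\ell$.
Block $\ell$ has a norm $\|\cdot\|_\ell$ with dual $\|\cdot\|_{*,\ell}$, and
\[
\|D\|^2=\sum_{\ell=1}^L\|D_\ell\|_\ell^2,\qquad
\|D\|_*^2=\sum_{\ell=1}^L\|D_\ell\|_{*,\ell}^2 .
\]
The normalization $\calN_\ell(D)$ is a measurable choice of a maximizer of
$\ip{D,V}$ over $\|V\|_\ell\le1$. Each block is of one of three types, which
determines its preconditioner update $\calU_\ell$ and an integer which we call
its \emph{weight}.
\begin{center}
\begin{tabular}{llll}
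type & norm & $\calU_\ell(D)$ & weight\\\hline
isotropic & arbitrary & $\|D\|_{*,\ell}^2\,I_{d_\ell}/d_\ell$ & $d_\ell$\\
diagonal AdaGrad & Euclidean & $\diag([D]_i^2)$ & $1$\\
full AdaGrad & Euclidean & $DD^T$ & $1$
\end{tabular}
\end{center}
AdaNorm and adaptive Muon are the isotropic blocks with the Euclidean and the
spectral norm, respectively.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: {\sf ADPREC} \cite{GratToin26a}}\\[1ex]
Choose $X_0$ and $\eta,\varsigma>0$, and let
$\Gamma_{-1,\ell}=\varsigma I_{d_\ell}$. For $k=0,1,\ldots$, obtain an
approximation $\tG_k$ of $G_k=\nabla f(X_k)$ and compute, for each block,
\begin{align*}
\Gamma_{k,\ell}&=\Gamma_{k-1,\ell}+\calU_\ell(\tG_{k,\ell}),&
Z_{k,\ell}&=\Gamma_{k,\ell}^{-1/2}\tG_{k,\ell},\\
S_{k,\ell}&=\|Z_{k,\ell}\|_{*,\ell}\,\calN_\ell(Z_{k,\ell}),&
X_{k+1,\ell}&=X_{k,\ell}-\eta S_{k,\ell}.
\end{align*}}}
\end{center}

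Let $\Gamma_k$ and $U_k$ be the $N\times N$ block-diagonal matrices formed from
the $\Gamma_{k,\ell}$ and the $\calU_\ell(\tG_{k,\ell})$. Direct substitution
(see \cite[Section~4]{GratToin26a}) gives the structural identities
\begin{equation}\label{ident}
\|\tG_k\|_*^2=\tr(U_k),\quad
\langle\tG_k,S_k\rangle=\tr(\Gamma_k^{-1/2}U_k),\quad
\|S_k\|^2=\|Z_k\|_*^2=\tr(\Gamma_k^{-1}U_k).
\end{equation}
Denote by $w$ the \emph{smallest weight of a block} and, for $\theta\in(0,1)$, define
\begin{equation}\label{thr}
\theta_*=\sqrt{\frac wN},\qquad
\alpha=\frac{\theta^2(N-w)}{(1-\theta^2)\,w},\qquad
\beta=\frac1{1-\alpha}=\frac{1-\theta^2}{1-\theta^2/\theta_*^2}
\quad(\mbox{if }\theta<\theta_*).
\end{equation}
Note that $\alpha-1$ has the sign of $\theta-\theta_*$.

A simple example explains the value of $\theta_*$. Apply diagonal AdaGrad with
the constant vector $\tG=(1,\delta,\ldots,\delta)$, where $\delta>0$ is small.
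The method compensates for the size of $\delta$, and $\sqrt k\,S_k$ tends to
$\mathbf 1=(1,\ldots,1)$. The vector $G=\tG-\theta\mathbf 1/\sqrt N$ satisfies
\eqref{relerr}, but
\[
\ip{G,\mathbf 1}=1+(N-1)\delta-\theta\sqrt N
\]
is negative if $\theta>1/\sqrt N$ and $\delta$ is small enough. Then
$\ip{G,X_k}\to+\infty$. The method therefore diverges on $f(X)=\phi(\ip{G,X})$,
where $\phi$ is smooth, convex, bounded below and of slope one on a half-line
containing all the $\ip{G,X_k}$. Since $\tG$ is constant, both momentum
variants of \cite{GratToin26a} generate the same iterates. We next show that no
oracle, however irregular, causes divergence with a smaller error.

\section{Convergence analysis}\label{sec:theory}

Let $\E_k$ denote the expectation conditioned on the history before $\tG_k$ is drawn.

\begin{assumption}[Objective]\label{ass:f}
$f$ is differentiable, and there exist $\flow$ and $L_G>0$ such that
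$f(X)\ge\flow$ and $\|\nabla f(X)-\nabla f(Y)\|_*\le L_G\|X-Y\|$ for all $X,Y$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass:oracle}
There exist $\theta\in(0,1)$, $\omega\ge0$ and numbers $\sigma_k\ge0$ such
that, for all $k\ge0$,
\begin{equation}\label{oracle}
\E_k\big[\|\tG_k-G_k\|_*^2\big]\le\sigma_k^2+\omega^2\,\E_k\big[\|Z_k\|_*^2\big]
+\theta^2\,\E_k\big[\|\tG_k\|_*^2\big]<\infty .
\end{equation}
\end{assumption}

\noindent
The first two terms of the bound are those of \cite[Corollary~3.11]{GratToin26a},
and the third is the relative error. The oracle may be biased. We define
\[
\Delta=f(X_0)-\flow,\qquad \nu_k^2=\sum_{j=0}^k\sigma_j^2,\qquad
\Theta_k=1+\Delta+\nu_k\sqrt{\log(e+\nu_k)},
\]
so that $\Theta_k$ is, up to a constant factor, the quantity of the same name in
\cite{GratToin26a}. We also use the abbreviations
\[
g_j=\|G_j\|_*,\quad t_j=\|\tG_j\|_*,\quad r_j=\|\tG_j-G_j\|_*,\quad
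z_j=\|Z_j\|_*,\quad P_j=\langle\tG_j,S_j\rangle,
\]
\[
T_j=\tr(\Gamma_j)=N\varsigma+\sum_{i=0}^jt_i^2,\quad R_j=\sqrt{T_j},\quad
H_j=\tr(\Gamma_j^{1/2})-\sqrt w\,R_j,\quad y_j^2=z_j^2-\frac{w\,t_j^2}{T_j},
\]
and write $\rd R_j=R_j-R_{j-1}$ and $\rd H_j=H_j-H_{j-1}$. Both $H_j$ and $y_j$
vanish when $w=N$. They measure the departure from a single adaptive stepsize.

\subsection{Trace and determinant inequalities}

If $w>1$, all blocks are isotropic and of dimension at least $w$. In all cases,
therefore, every eigenvalue of $\Gamma_j$ and of
$W_j=\Gamma_j^{-1/2}U_j\Gamma_j^{-1/2}$ has multiplicity at least $w$. In particular,
\begin{equation}\label{top}
\Gamma_j\preceq (T_j/w)\,I .
\end{equation}
Our first lemma sharpens \cite[Lemma~3.2]{GratToin26a} by a factor which tends
to two for small steps. This factor is needed to reach the exact threshold.

\begin{lemma}\label{lem:trace}
For all $j\ge0$,
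\begin{equation}\label{tr1}
0\le y_j^2\le z_j^2\le N,\qquad \sqrt w\,t_j^2/R_j\le P_j\le t_jz_j,
\end{equation}
\begin{equation}\label{tr2}
H_j\ge H_{j-1}\ge0,\qquad
\sqrt w\,\rd R_j+\rd H_j\le\tfrac12\min[2,1+z_j^2]\,P_j .
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{tr1} follow from \eqref{ident}, \eqref{top} and
$0\preceq W_j\prec I$. Let $A=\Gamma_j^{1/2}$ and $B=\Gamma_{j-1}^{1/2}$. Since
$2U_j=(A+B)(A-B)+(A-B)(A+B)$, we have, as in \cite{GratToin26a}, that
\begin{equation}\label{trid}
\sqrt w\,\rd R_j+\rd H_j=\tr(A-B)=\tr\big((A+B)^{-1}U_j\big).
\end{equation}
By \eqref{top}, this is at least
$\sqrt w\,t_j^2/(R_j+R_{j-1})=\sqrt w\,\rd R_j$. Thus $\rd H_j\ge0$, while
$H_{-1}=(N-\sqrt{wN})\sqrt\varsigma\ge0$. Now let $s=\min[1,z_j^2]$. Then
$W_j\preceq sI$, that is $B^2\succeq(1-s)A^2$, and the operator monotonicity of
the square root gives $B\succeq(1-s)A$. Hence \eqref{trid} is at most
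$P_j/(2-s)\le\frac12(1+s)P_j$.
\end{proof}

\noindent
We next compare the growth of the determinant with that of the trace, as is
done in the analysis of quasi-Newton methods \cite{ByrdNoce89}. The first of
the following bounds comes from \cite[Lemma~3.4]{GratToin26a}.

\begin{lemma}\label{lem:det}
For all $j\ge-1$,
\begin{equation}\label{det}
\sum_{i=0}^jz_i^2\le N\log\frac{T_j}{\varsigma}
\quad\mbox{and, if $w<N$,}\quad
\sum_{i=0}^jy_i^2\le2(N-w)\log\big(\kappa\min[R_j,H_j]\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $h(x)=-\log(1-x)-x$ is nonnegative and increasing on $[0,1)$, and
\[
\log\det\Gamma_i-\log\det\Gamma_{i-1}=-\log\det(I-W_i)=z_i^2+\tr\,h(W_i).
\]
Summation gives the first bound. Since
$t_i^2=\tr(\Gamma_iW_i)\le\|W_i\|_sT_i$, the matrix $W_i$ has at least $w$
eigenvalues not smaller than $t_i^2/T_i$. Thus
\[
\tr\,h(W_i)\ge w\,h(t_i^2/T_i)=w\log(T_i/T_{i-1})-w\,t_i^2/T_i .
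\]
Let $\lambda_1\ge\cdots\ge\lambda_N$ be the eigenvalues of $\Gamma_j$. Summing,
and using \eqref{top} and $w\log(N/w)\le N-w$, we obtain that
\[
\sum_{i=0}^jy_i^2\le\log\frac{\det\Gamma_j}{\varsigma^N}-w\log\frac{T_j}{N\varsigma}
\le(N-w)\log\frac{e\lambda_{w+1}}{\varsigma}.
\]
Clearly $\sqrt{\lambda_{w+1}}\le R_j$. Finally, if $s=\sum_{i>w}\sqrt{\lambda_i}$,
then $\tr(\Gamma_j^{1/2})=w\sqrt{\lambda_1}+s$ and
$wT_j\le w^2\lambda_1+w\sqrt{\lambda_1}\,s\le(w\sqrt{\lambda_1}+s/2)^2$, so that
$H_j\ge s/2\ge\frac12\sqrt{\lambda_{w+1}}$.
\end{proof}

\subsection{A multiplicative recurrence and the global rate of convergence}

We now bound the first-order change of the objective in one iteration. The
bound holds for every realization of $\tG_j$. In the spirit of the surrogate
stepsizes of \cite{WardWuBott19}, the error is divided by a quantity $\rho_j$
which does not depend on $\tG_j$.

\begin{lemma}\label{lem:step}
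Let $\theta\in(0,1)$ and $c\ge1$, and define
\[
K=\frac{8}{\theta^2(1-\theta^2)^2},\qquad\tau_j=Kg_j+c,\qquad\rho_j=R_{j-1}+\tau_j .
\]
Then, with $\kappa$ independent of $c$,
\begin{equation}\label{step}
-\ip{G_j,S_j}+(1-\theta^2)\sqrt w\,\rd R_j+\frac{\rd H_j}{K}
\le\frac{\sqrt w\,(r_j^2-\theta^2t_j^2)}{2\theta^2\rho_j}
+\frac{\theta^2R_{j-1}}{2\sqrt w}\,y_j^2+\kappa\tau_jz_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$, write $R_-=R_{j-1}$, and distinguish two cases.

$\bullet$ Suppose that $t\le\tau$. Then $R\le\rho$ and $P\le\sqrt N\tau$. We
bound one half of $P$ by \eqref{tr1} and the other half by \eqref{tr2}, which gives
\[
P\ge\frac{\sqrt w\,t^2}{2\rho}+\sqrt w\,\rd R+\rd H-\kappa\tau z^2 .
\]
Since $t^2=(R+R_-)\,\rd R$, we have $R_-t^2/T\le2\,\rd R$, and thus
$\rho z^2\le R_-y^2+2w\,\rd R+\tau z^2$. By Young's inequality,
\[
rz\le\frac{\sqrt w\,r^2}{2\theta^2\rho}+\frac{\theta^2\rho z^2}{2\sqrt w}
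\le\frac{\sqrt w\,r^2}{2\theta^2\rho}+\frac{\theta^2R_-y^2}{2\sqrt w}
+\theta^2\sqrt w\,\rd R+\tau z^2 .
\]
Inserting these bounds in $-\ip{G,S}\le rz-P$ and using $\rd H\ge0$ gives \eqref{step}.

$\bullet$ Suppose that $t>\tau$. Then $g\le t/K$, $r^2\ge(1-2/K)t^2$ and
$\rho^2\le(R_-+t)^2\le2T$. Because $\rd H\le P\le tz$,
\[
-\ip{G,S}+\frac{\rd H}K\le\frac{2tz}K
\le\frac1K\left(\frac{\sqrt w\,t^2}\rho+\frac{\rho z^2}{\sqrt w}\right)
\le\frac{3\sqrt w\,t^2}{K\rho}+\frac{\rho y^2}{K\sqrt w}.
\]
Moreover,
\[
\rd R-\frac{t^2}{2\rho}=\frac{t^2\,(2\rho-R-R_-)}{2\rho\,(R+R_-)}
\le\frac{2\tau t^2}{T}\le2\tau z^2,
\]
since $2\rho-R-R_-\le2\tau$ and the denominator exceeds $T$ whenever the
numerator is positive. As $1/K\le\theta^2/2$, the left-hand side of
\eqref{step} is at most
\[
\frac{\sqrt w\,t^2}{2\rho}\left(\frac6K+1-\theta^2\right)
+\frac{\theta^2R_-y^2}{2\sqrt w}+\kappa\tau z^2 .
\]
Finally, $8/K\le(1-\theta^2)^2$ implies that
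$\theta^2(6/K+1-\theta^2)t^2\le(1-2/K-\theta^2)t^2\le r^2-\theta^2t^2$.
\end{proof}

\noindent
The term in $R_{j-1}y_j^2$ is too large to be telescoped as in
\cite{GratToin26a}, because its sum can be of order $R_k\log R_k$. We treat it
instead as a growth rate. We fix a horizon $k$ and set
\[
c=1+\frac{\nu_k}{\sqrt{\log(e+\nu_k)}},\qquad B=B_0+\nu_k\sqrt{\log(e+\nu_k)},\qquad
F_j=\frac{f(X_j)-\flow}\eta,
\]
\[
\Lambda_j=B+F_j+(1-\theta^2)\sqrt w\,R_{j-1}+\frac{H_{j-1}}K,\qquad
v_j=\frac{\theta^2}{2w(1-\theta^2)}\sum_{i=0}^{j-1}y_i^2,\qquad
V_j=\Lambda_je^{-v_j}.
\]

\begin{lemma}\label{lem:master}
Suppose that Assumptions~\ref{ass:f} and \ref{ass:oracle} hold and that the
constant $B_0\ge1$ is large enough. Then
\begin{equation}\label{master}
\E\Big[V_{k+1}+\max_{j\le k+1}\sqrt{V_j}
+\sum_{j=0}^kH_{j-1}e^{-v_j}(v_{j+1}-v_j)\Big]\le\kappa\,\Theta_k .
\end{equation}
\end{lemma}

\begin{proof}
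Assumption~\ref{ass:f} gives the standard inequalities
\begin{equation}\label{smooth}
F_{j+1}\le F_j-\ip{G_j,S_j}+\tfrac12L_G\eta z_j^2,\qquad g_j^2\le2L_G\eta F_j .
\end{equation}
Let $m_j=\sqrt w\,(r_j^2-\theta^2t_j^2-\omega^2z_j^2)/(2\theta^2\rho_j)$. Then
$\E_j[m_j]\le\kappa\sigma_j^2/c$ by \eqref{oracle}. Because
$\rho_j\ge\tau_j\ge1$, \eqref{step} and \eqref{smooth} imply that
\begin{equation}\label{rec1}
\Lambda_{j+1}\le\Lambda_j+m_j+(1-\theta^2)\sqrt w\,R_{j-1}(v_{j+1}-v_j)
+\kappa_0\tau_jz_j^2
\end{equation}
for some constant $\kappa_0$. We also have that
\begin{equation}\label{lowm}
r_j^2-\theta^2t_j^2\ge(t_j-g_j)^2-\theta^2t_j^2\ge-\frac{\theta^2}{1-\theta^2}\,g_j^2,
\end{equation}
so that $m_j\ge-\kappa(1+g_j)$. As $g_j\le g_0+jL_G\eta\sqrt N$, the variable
$m_j$ is integrable. By \eqref{smooth}, we may choose $B_0$ such that
$m_j\ge-\frac12(B+F_j)$. Then $\Lambda_j+m_j$ is at least $\frac12\Lambda_j$,
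and also at least $(1-\theta^2)\sqrt wR_{j-1}+H_{j-1}/K$. With
$\zeta_j=2\kappa_0\tau_jz_j^2/\Lambda_j$, \eqref{rec1} therefore yields that
\begin{equation}\label{rec2}
\Lambda_{j+1}+\frac{H_{j-1}}K(v_{j+1}-v_j)
\le(\Lambda_j+m_j)\exp(v_{j+1}-v_j+\zeta_j).
\end{equation}

We claim that $\sum_{j\le k}\zeta_j\le\kappa$ for every realization. By
\eqref{smooth}, $\zeta_j\le\kappa\phi(R_{j-1})z_j^2$, where
$\phi(x)=x^{-1/2}+c/(B+x)$. By \eqref{det} and $z_j^2\le N$, the sum of $z_j^2$
over the indices such that $R_{j-1}\le x$ is at most $\kappa\log(e+x)$. Hence
\[
\sum_{j=0}^k\zeta_j\le\kappa\int_{\sqrt{N\varsigma}}^\infty|\phi'(x)|\log(e+x)\,dx
\le\kappa\left(1+\frac{c\log(e+B)}B\right)\le\kappa .
\]

Now let $\widehat V_j=V_j\exp(-\sum_{i<j}\zeta_i)$, so that
$\widehat V_j\le V_j\le\kappa\widehat V_j$. Multiplying \eqref{rec2} by
$\exp(-v_{j+1}-\sum_{i\le j}\zeta_i)$ and using $v_{j+1}-v_j\le\kappa$, we obtain that
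\[
\widehat V_{j+1}+\kappa^{-1}H_{j-1}e^{-v_j}(v_{j+1}-v_j)
\le\widehat V_j+m_j\exp\Big(-v_j-\sum_{i<j}\zeta_i\Big).
\]
The factor multiplying $m_j$ lies in $(0,1]$ and is known before $\tG_j$ is
drawn. The last term thus has conditional expectation at most
$\kappa\sigma_j^2/c$. Since $\Lambda_0+\nu_k^2/c\le\kappa\Theta_k$, summation
bounds the first and third terms of \eqref{master}. Furthermore,
$\widehat V_j+\kappa\sum_{i=j}^k\sigma_i^2/c$ is a nonnegative supermartingale.
Its maximal inequality gives $\mathbb P[\max_jV_j>x]\le\kappa\Theta_k/x$, and
hence $\E[\max_j\sqrt{V_j}]\le\kappa\sqrt{\Theta_k}$.
\end{proof}

\noindent
Because the oracle may be biased, Jensen's inequality cannot be used to pass
from approximate to true gradients. We use instead the stopping argument behind
Lenglart's inequality \cite{Leng77}.

\begin{lemma}\label{lem:true}
Suppose that Assumption~\ref{ass:oracle} holds, and let
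$A_j=\nu_k^2+T_{j-1}+\max_{i\le j}g_i^2$. If $\phi(s)=\log(1+s)$ or
$\phi(s)=s^p$ with $0<p<1$, then
$\E[\phi(\sum_{j=0}^kg_j^2)]\le\kappa\,\E[\phi(A_k)]$.
\end{lemma}

\begin{proof}
We have $g_j^2\le2(r_j^2-\theta^2t_j^2)+\kappa\min[t_j^2,g_j^2]$, by the
triangle inequality if $t_j<g_j$ and by \eqref{lowm} otherwise. Hence
$g_j^2\le\kappa\,\E_j[a_j]$, where $a_j=\sigma_j^2+z_j^2+\min[t_j^2,g_j^2]$.
Moreover $\sum_{i\le j}a_i\le\kappa A_j$ for $j\le k$, since
$z_i^2\le t_i^2/\varsigma$ and $z_j^2\le N\le T_{j-1}/\varsigma$. The sequence
$A_j$ is nondecreasing and $A_j$ is known before $\tG_j$ is drawn. Thus, for $x>0$,
\[
\E\Big[\min\Big[\sum_{j=0}^kg_j^2,x\Big]\Big]
\le\kappa\,\E\Big[\sum_{j=0}^ka_j\mathbf 1_{\{A_j\le x\}}\Big]+x\,\mathbb P[A_k>x]
\le\kappa\,\E\big[\min[A_k,x]\big].
\]
We conclude by using $\phi(s)=\int_0^\infty\min[s,x]\,|\phi''(x)|\,dx$.
\end{proof}

\noindent
We can now state our convergence result.

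\begin{theorem}\label{th:upper}
Suppose that {\sf ADPREC} is applied to \eqref{problem} and that
Assumptions~\ref{ass:f} and \ref{ass:oracle} hold. Then, for all $k\ge0$,
\begin{align}
\E\Big[\Big(\sum_{j=0}^k\|G_j\|_*^2\Big)^{1/(2\beta)}\Big]&\le\kappa\,\Theta_k
&&\mbox{if }\theta<\theta_*,\label{sub}\\
\E\Big[\log\Big(1+\sum_{j=0}^k\|G_j\|_*^2\Big)\Big]&\le\kappa\,\Theta_k
&&\mbox{if }\theta=\theta_*<1.\label{crit}
\end{align}
\end{theorem}

\begin{proof}
If $w=N$, then $v_j=0$ and $\alpha=0$. Otherwise, \eqref{det} and \eqref{thr} give
\begin{equation}\label{ev}
e^{v_j}\le\kappa\min[R_{j-1},H_{j-1}]^\alpha .
\end{equation}
Suppose that $\theta<\theta_*$. Then $e^{v_j}\le\kappa\Lambda_j^\alpha$, that is
$\Lambda_j^{1/\beta}\le\kappa V_j$. Using $R_k\le\kappa\Lambda_{k+1}$ and
$g_j^2\le\kappa\Lambda_j$, we deduce that
\[
A_k^{1/(2\beta)}\le\nu_k^{1/\beta}+R_k^{1/\beta}+\max_{j\le k}g_j^{1/\beta}
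\le\kappa\Big(\Theta_k+V_{k+1}+\max_{j\le k}\sqrt{V_j}\Big),
\]
and \eqref{sub} follows from Lemmas~\ref{lem:master} and \ref{lem:true}.

Suppose now that $\theta=\theta_*$, so that $\alpha=1$. Then
$H_{j-1}e^{-v_j}\ge1/\kappa$ by \eqref{ev}, and \eqref{master} gives
$\E[v_{k+1}]\le\kappa\Theta_k$. Since $1+A_k\le\kappa\max_{j\le k}\Lambda_j^2$,
\[
\log(1+A_k)\le\kappa+2v_{k+1}+4\max_{j\le k}\sqrt{V_j},
\]
and \eqref{crit} follows from the same two lemmas.
\end{proof}

\noindent
Note that $\beta$ tends to one with $\theta\to0$, and that \eqref{sub} with
$\beta=1$ has the form of the bound in \cite[Theorem~3.10]{GratToin26a}.
Monotone convergence and Markov's inequality give the following complexity bounds.

\begin{corollary}\label{cor}
Suppose in addition that $\theta\le\theta_*$ and $\Theta=\sup_k\Theta_k<\infty$.
Then $\|G_k\|_*\to0$ almost surely. For $\epsilon>0$ and $\pi\in(0,1)$, with
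probability at least $1-\pi$, the number of iterations at which
$\|G_k\|_*\ge\epsilon$ is at most
\[
(\kappa\Theta/\pi)^{2\beta}\,\epsilon^{-2}\quad\mbox{if }\theta<\theta_*,
\qquad\mbox{and}\qquad
e^{\kappa\Theta/\pi}\,\epsilon^{-2}\quad\mbox{if }\theta=\theta_* .
\]
\end{corollary}

\section{Sharpness of the bounds}\label{sec:sharp}

Throughout this section, $w<N$ and $\theta\in(0,1)$. As is usual for
algorithm-specific lower bounds \cite{CartGoulToin10,DrorSham20}, we prescribe
the gradients along the iterates and then obtain $f$ by interpolation.

We first reduce all blocks to scalar coordinates. For an isotropic block, we
choose $D_\ell$ with $\|D_\ell\|_{*,\ell}=1$ and keep the single coordinate
$\ip{D_\ell,X_\ell}$, with weight $d_\ell$. (For AdaNorm and Muon, we take the
first entry of the block.) For an AdaGrad block, we keep all entries, each with
weight one. This gives $x\in\R^n$ with $\|x\|_E\le\|X\|$, and weights
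$w_1=w,w_2,\ldots,w_n$ whose sum is $N$. If $f$ depends on $x$ only and the
oracle is supported on these coordinates, the dual norm of a gradient is its
Euclidean norm in $\R^n$, and {\sf ADPREC} becomes
\[
x_{k+1}=x_k-\eta Z_k,\qquad Z_k=\Gamma_k^{-1/2}\tG_k,
\]
where $\Gamma_k$ is now $n\times n$. At iteration $k$, its entry $(i,i)$
increases by $[\tG_k]_i^2/w_i$. Its entry $(i,i')$ with $i\ne i'$ changes by
$[\tG_k]_i[\tG_k]_{i'}$ if both coordinates lie in the same full AdaGrad block,
and is zero otherwise.

\subsection{A cycle of iterations without descent}

To cover full AdaGrad, we need a perturbation bound which does not depend on
the conditioning of $\Gamma_k$. It is of the type studied in \cite{Li97}.

\begin{lemma}\label{lem:pert}
Let $D\succ0$ and $\Gamma=D(I+E)D$, with $E$ symmetric and $\|E\|_E\le\frac12$.
Then $\|I-\Gamma^{-1/2}D\|_E\le\sqrt2\,\|E\|_E$.
\end{lemma}

\begin{proof}
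Let $A=\Gamma^{1/2}$ and $Y=I-A^{-1}D$. Then
$AY+YD=A^{-1}(A^2-D^2)=(A^{-1}DE)D$. Use an orthonormal eigenbasis of $A$ on
the left and one of $D$ on the right. Each entry of $Y$ is then the
corresponding entry of $A^{-1}DE$ multiplied by a number in $(0,1)$. Finally,
$\|A^{-1}D\|_s^2=\|(I+E)^{-1}\|_s\le2$.
\end{proof}

Suppose that the current preconditioner is $\diag(p,q,\ldots,q)$, and let
$\delta=\sqrt{q/p}$, $s=\lceil p^{3/4}\rceil$ and $b>0$. A \emph{stretch} for a
coordinate $i\ge2$ and a sign $\pm$ consists of $s$ iterations, numbered
$j=0,\ldots,s-1$, at which we prescribe
\begin{equation}\label{stretch}
\tG=\sqrt w\,(e_1\pm\chi_jb\delta\,e_i),\qquad
G=\tG-\theta\sqrt w\,\chi_j\frac{e_1\pm b\,e_i}{\sqrt{1+b^2}},\qquad
\chi_j=\min\Big[1,\frac j{\sqrt p},\frac{s-j}{\sqrt p}\Big].
\end{equation}
These vectors satisfy \eqref{relerr} and $\|G\|_E\ge1-\theta$. A \emph{cycle}
consists of $w_i$ stretches of each sign for each $i\ge2$, and so of $2(N-w)$
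stretches in all. The iteration following a cycle is always assigned
$G=\sqrt w\,e_1$. The function values are defined by
\begin{equation}\label{fk}
f_{k+1}=f_k+\ip{G_k,x_{k+1}-x_k}.
\end{equation}

\begin{lemma}\label{lem:cycle}
There exist constants $\kappa_1,\bar p\ge1$ with the following property. If
$p\ge\bar p$, $\psi=\kappa_1(\delta+p^{-1/4})\le1$ and
$b^2=\theta^{-2}-1+\psi$, then
\begin{enumerate}
\item[(i)] at each iteration $k$ of the cycle, $\|G_k\|_E\le\kappa$ and
\begin{equation}\label{chord}
\|x_{k+1}-x_k\|_E+\|G_{k+1}-G_k\|_E\le\kappa\,[x_k-x_{k+1}]_1;
\end{equation}
\item[(ii)] over each stretch, $f_k$ increases by at least $\eta$, and it never
falls more than $\kappa$ below its value at the start of the stretch;
\item[(iii)] the cycle ends with a preconditioner $\diag(p_+,q_+,\ldots,q_+)$ such that
$h=\log(p_+/p)\in(0,1]$ and, with $\delta_+=\sqrt{q_+/p_+}$,
\[
\log(\delta_+/\delta)\le(\gamma+\kappa\psi)\,h,\qquad\mbox{where}\quad
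\gamma=\frac{1-\alpha}{2\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $b\le1/\theta$ and $\delta\le1$, the constants in this proof do not depend
on $\kappa_1$. Let $D=\diag(\sqrt p,\sqrt q,\ldots,\sqrt q)$. Then
$D^{-1}\tG=\sqrt{w/p}\,(e_1\pm\chi_jb\,e_i)$. Throughout the cycle we thus have
$\Gamma_k=D(I+E)D$ with $\|E\|_E\le\kappa s/p\le\kappa p^{-1/4}$. For $\bar p$
large enough, Lemma~\ref{lem:pert} gives
\begin{equation}\label{Zapp}
Z_k=\sqrt{w/p}\,\big(e_1\pm\chi_jb\,e_i+\mathcal O(p^{-1/4})\big).
\end{equation}
Within a stretch, $G-\sqrt w\,e_1$ is $\chi_j$ times a fixed bounded vector.
The factor $\chi_j$ changes by at most $p^{-1/2}$ per iteration and vanishes at
the start of every stretch. Together with \eqref{Zapp}, this proves (i).

When $\chi_j=1$, we use $\theta\sqrt{1+b^2}=\sqrt{1+\theta^2\psi}\ge1+\theta^2\psi/3$
to obtain that
\[
\ip{G_k,Z_k}=\frac w{\sqrt p}\Big(1+b^2\delta-\theta\sqrt{1+b^2}+\mathcal O(p^{-1/4})\Big)
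\le-\frac w{\sqrt p}\Big(\frac{\theta^2\kappa_1}3-\kappa\Big)(\delta+p^{-1/4}).
\]
There are at least $\frac12p^{3/4}$ such iterations in a stretch. There are at
most $2\sqrt p+1$ others, for which $|\ip{G_k,Z_k}|\le\kappa/\sqrt p$, and their
total contribution is at most $\kappa$. For $\kappa_1$ large enough, the terms
with $\chi_j=1$ are therefore negative and the sum over the stretch is at most
$-1$. This proves (ii).

The off-diagonal contributions of stretches with opposite signs cancel, and
\[
p_+=p+2(N-w)s,\qquad q_+=q+2wb^2\delta^2\sum_{j=0}^{s-1}\chi_j^2,
\]
the latter being the same for all $i\ge2$. Hence $h\le\kappa p^{-1/4}$, which
is at most $\min[1,\kappa\psi]$, and
\[
\log\frac{q_+}q\le\frac{wb^2}{N-w}\cdot\frac{p_+-p}p
\le\Big(\frac1\alpha+\kappa\psi\Big)h(1+h).
\]
Subtracting $h$ and dividing by two gives (iii).
\end{proof}

\subsection{The lower complexity bounds}

The oracle can thus prevent descent as long as $\delta$ is small, and the sign
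of $\gamma$ decides how long this lasts. To turn the data into a function, we
use the following extension theorem of Azagra, Le Gruyer and Mudarra
\cite{AzagLeGrMuda18}. Suppose that a family $(x_k,f_k,G_k)$ satisfies, for some
$M>0$ and all $i,j$,
\begin{equation}\label{wells}
f_j-f_i-\tfrac12\ip{G_i+G_j,x_j-x_i}\le\frac M4\|x_j-x_i\|_E^2-\frac1{4M}\|G_j-G_i\|_E^2,
\end{equation}
and let $\varphi(x)=\inf_k[f_k+\ip{G_k,x-x_k}+\frac M2\|x-x_k\|_E^2]$. Then the function
\[
f={\rm conv}\big(\varphi+\tfrac M2\|\cdot\|_E^2\big)-\tfrac M2\|\cdot\|_E^2,
\]
where ${\rm conv}$ denotes the convex envelope, has an $M$-Lipschitz gradient
and satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=G_k$. Since
$\inf\varphi+\frac M2\|\cdot\|_E^2$ is convex, we also have that
\begin{equation}\label{flow}
f\ge\inf\varphi=\inf_k\Big[f_k-\frac{\|G_k\|_E^2}{2M}\Big].
\end{equation}

\begin{theorem}\label{th:lower}
Suppose that $w<N$, and let $\theta\in(0,1)$ and $\eta,\varsigma,L_G>0$ be given.
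There exist constants $\epsilon_0,\Delta_0,\kappa>0$ such that the following
holds for all $\epsilon\in(0,\epsilon_0]$ and $\Delta\ge\Delta_0$. There exist a
function satisfying Assumption~\ref{ass:f} with $f(X_0)-\flow\le\Delta$ and a
deterministic oracle satisfying \eqref{relerr}, for which {\sf ADPREC} has
$\|G_k\|_*\ge\epsilon$ for all
\[
k<\begin{cases}
\kappa^{-1}\Delta^{2\beta}\,\epsilon^{-2}&\mbox{if }\theta<\theta_*,\\
e^{\Delta/\kappa}\,\epsilon^{-2}&\mbox{if }\theta=\theta_*,\\
\infty&\mbox{if }\theta>\theta_*.
\end{cases}
\]
In the last case, $f(X_k)\to+\infty$.
\end{theorem}

\begin{proof}
Let $\bar\epsilon=\epsilon/(1-\theta)$, which we may assume to be at most one.
The iterates do not change when $f$ and the oracle are divided by
$\bar\epsilon$ and $\varsigma$ by $\bar\epsilon^2$. We therefore work with
$\bar\varsigma=\varsigma/\bar\epsilon^2$. We construct a function with a gap at
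most $\Delta/\bar\epsilon$, with gradients of norm at least $1-\theta$ at the
iterates, and whose gradient is $M$-Lipschitz for a constant $M$. Multiplying it
by $\bar\epsilon$ proves the theorem as soon as $\bar\epsilon M\le L_G$.

$\bullet$ \emph{Initial phase.} Let $f_0=0$ and prescribe
$\tG_k=G_k=\sqrt w\,e_1$ for
$k<k_0=\lceil(\Delta/(8\eta w\bar\epsilon))^2\rceil$. For $\Delta_0$ large,
$f_k$ decreases by at most $2\eta w\sqrt{k_0}\le\Delta/(2\bar\epsilon)$ during
these iterations, at which \eqref{chord} clearly holds. They end with the
preconditioner $\diag(p_0,\bar\varsigma,\ldots,\bar\varsigma)$, where
\begin{equation}\label{init}
p_0=\bar\varsigma+k_0\ge\frac{\Delta^2}{\kappa\epsilon^2},\qquad
\delta_0=\sqrt{\frac{\bar\varsigma}{p_0}}\le\frac{8\eta w\sqrt\varsigma}{\Delta}.
\end{equation}

$\bullet$ \emph{Cycles.} Let $p_m$ and $\delta_m$ be the values of $p$ and
$\delta$ after $m$ cycles, $u_m=\log(p_m/p_0)$ and $h_m=u_{m+1}-u_m$. We perform
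a further cycle as long as
\begin{equation}\label{go}
\delta_0\int_0^{u_m+1}e^{\gamma u}\,du\le\kappa_2,
\end{equation}
where $\kappa_2>0$ is a small constant. We show by induction that \eqref{go}
implies both $\delta_m\le2\delta_0e^{\gamma u_m}$ and the hypotheses of
Lemma~\ref{lem:cycle}. If this holds for the previous cycles, then $h_i\le1$ for
$i<m$, and comparison with integrals gives
\[
\sum_{i<m}\delta_ih_i\le2e^{|\gamma|}\kappa_2,\qquad
\sum_{i<m}p_i^{-1/4}h_i\le4e^{1/4}p_0^{-1/4}.
\]
By Lemma~\ref{lem:cycle}(iii),
$\log(\delta_m/\delta_0)\le\gamma u_m+\kappa\kappa_1(\kappa_2+p_0^{-1/4})$. This
is at most $\gamma u_m+\log2$ if $\kappa_2$ is small and $\Delta_0$ is large.
Restricting the integral in \eqref{go} to $[u_m,u_m+1]$ then gives
$\delta_m\le2e^{|\gamma|}\kappa_2$. Hence $\psi\le1$ and $p_m\ge\bar p$, again
for $\kappa_2$ small and $\Delta_0$ large, which completes the induction.

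If $\theta>\theta_*$, then $\gamma<0$, and \eqref{go} holds for every $m$ once
$\delta_0\le\kappa_2|\gamma|$. Lemma~\ref{lem:cycle}(ii) then gives
$f_k\to+\infty$. Otherwise, let $m$ be the first index at which \eqref{go} fails. Then
\begin{equation}\label{stop}
p_m\ge p_0\,e^{\kappa_2/\delta_0-1}\quad\mbox{if }\gamma=0,\qquad
p_m\ge\frac{p_0}e\Big(\frac{\gamma\kappa_2}{\delta_0}\Big)^{1/\gamma}\quad\mbox{if }\gamma>0.
\end{equation}
The number of prescribed iterations is $p_m-\bar\varsigma\ge p_m/2$. The
announced counts follow from \eqref{init}, \eqref{stop} and $2+1/\gamma=2\beta$.

$\bullet$ \emph{Interpolation.} The first coordinate of $x_k$ is strictly
decreasing. For $i<j$, summing \eqref{chord} shows that
\[
\sum_{k=i}^{j-1}\big(\|x_{k+1}-x_k\|_E+\|G_{k+1}-G_k\|_E\big)\le\kappa\|x_j-x_i\|_E .
\]
Thus $\|G_j-G_i\|_E\le\kappa\|x_j-x_i\|_E$. By \eqref{fk}, the left-hand side of
\eqref{wells} equals $\sum_{k=i}^{j-1}\langle G_k-\frac12(G_i+G_j),x_{k+1}-x_k\rangle$,
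whose absolute value is at most $\kappa\|x_j-x_i\|_E^2$. Hence \eqref{wells}
holds for all pairs with a constant $M$. The resulting function satisfies
$f\ge-\Delta/(2\bar\epsilon)-\kappa\ge-\Delta/\bar\epsilon$, by \eqref{flow} and
Lemma~\ref{lem:cycle}. The oracle returns the prescribed vector at each
prescribed point $x_k$, and the exact gradient elsewhere.
\end{proof}

\noindent
For oracles satisfying \eqref{relerr} we have $\Theta=1+\Delta$, and
Theorem~\ref{th:lower} matches Corollary~\ref{cor} in both $\Delta$ and
$\epsilon$, up to the value of $\kappa$.

Measuring the error differently does not remove the threshold. First, a (mean
square) error of relative size $\vartheta<1$ with respect to one of $\tG$ and
$G$ has relative size at most $\vartheta/(1-\vartheta)$ with respect to the
other. The threshold with respect to $\|G\|_*$ therefore lies between
$\theta_*/(1+\theta_*)$ and $\theta_*/(1-\theta_*)$. Second, the error in
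\eqref{stretch} has at most two nonzero entries, so that its relative size is
at most $\sqrt2\,\theta$ in every $\ell_p$ norm. Diagonal AdaGrad may thus
diverge under any relative $\ell_1$ error larger than $\sqrt{2/N}$. This
separates it from sign descent, to which it is often compared, because
$\langle G,{\rm sign}(\tG)\rangle\ge\|\tG\|_1-\|\tG-G\|_1$ is positive for every
relative $\ell_1$ error below one.

\section{Application to existing algorithms}\label{sec:appl}

\subsection{AdaNorm and single-block Muon}

Here $w=N$, and hence $\theta_*=1$ and $\beta=1$. Every $\theta<1$ is tolerated,
and only the constant $\kappa$ is affected.

\subsection{Full and diagonal AdaGrad}

Here $w=1$, so that $\theta_*=1/\sqrt N$ and $\beta=(1-\theta^2)/(1-N\theta^2)$.
The same values hold for any combination containing an AdaGrad block. For
instance, with $\theta=\frac12$, the worst-case complexity is of order
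$\Delta^3\epsilon^{-2}$ for $N=2$ and $\Delta^6\epsilon^{-2}$ for $N=3$. It is
exponential in $\Delta$ for $N=4$ and infinite for $N\ge5$.

\subsection{Layer-wise adaptive Muon}

For $L$ isotropic blocks of equal size, $\theta_*=1/\sqrt L$. Unequal sizes
lower the threshold, because the normalization of $\calU_\ell$ gives block
$\ell$ the effective stepsize $\eta\sqrt{d_\ell}$. An $n\times n$ Muon block
combined with an AdaNorm block of $n$ biases has $\theta_*=1/\sqrt{n+1}$. If all
layers share one accumulator, they form a single isotropic block for the
product norm, and every $\theta<1$ is again tolerated.

For diagonal AdaGrad, unbiased errors bounded by any multiple of $\|G\|_E$ are
harmless \cite{HongLin24}. Muon behaves differently, because its normalization
can turn unbiased errors into biased steps, as in the examples of
\cite{Karietal19} and \cite{GratToin26a}. The error in the latter example is
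larger than the gradient. With several blocks, a small relative error suffices.

\begin{theorem}\label{th:unbiased}
Select a block of weight $w$, and let $N_M$ be the total dimension of the other
Muon blocks with at least two rows and two columns. Suppose that $N_M>0$,
$\theta\ge17\sqrt{w/N_M}$ and $\pi\in(0,1)$. Then there exist a convex function
satisfying Assumption~\ref{ass:f} and an oracle with
\[
\E_k[\tG_k]=G_k,\qquad
\E_k\big[\|\tG_k-G_k\|_*^2\big]\le\theta^2\|G_k\|_*^2\le\theta^2\,\E_k\big[\|\tG_k\|_*^2\big],
\]
such that, with probability at least $1-\pi$, $G_k=G_0\ne0$ for all $k$ and
$f(X_k)\to+\infty$.
\end{theorem}

\begin{proof}
Let the matrices $Y_k$ be independent and uniformly distributed on
\[
\{\diag(5,0),\ \diag(-1,4),\ \diag(-1,-4)\}.
\]
Their nuclear norm is $5$, their mean is $\diag(1,0)$, and their mean square
deviation in the nuclear norm is $88/3$. Let $b=3.1\,w/N_M$. Define $D_k$ to be
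$\sqrt w\,e_1$ on the selected block (in the coordinates of
Section~\ref{sec:sharp}), $b\sqrt{d_\ell}\,Y_k$ padded with zeros on each block
counted in $N_M$, and zero elsewhere. With $\bar D=\E[D_k]$,
\[
\E\big[\|D_k-\bar D\|_*^2\big]=\frac{88}3\,b^2N_M\le289\,\frac{w^2}{N_M}
\le\theta^2\|\bar D\|_*^2 .
\]
Run {\sf ADPREC} with $\tG_k=D_k$. On the Muon blocks counted in $N_M$, the
$(1,1)$ entry of the normalized step is $\xi_k={\rm sign}([Y_k]_{1,1})$, whose
mean is $-\frac13$. Hence
\[
\ip{\bar D,S_k}=\frac w{\sqrt{\varsigma+k+1}}
+\frac{5b^2N_M\,\xi_k}{\sqrt{\varsigma+25b^2(k+1)}}.
\]
These variables are independent, with variances $\mathcal O(1/k)$ and means
asymptotic to $-w/(30\sqrt k)$. By Kolmogorov's strong law, their centered
partial sums are $o(\sqrt k)$, and so $\langle\bar D,X_k\rangle\to+\infty$ almost
surely. Choose $C$ such that $\inf_k\langle\bar D,X_k\rangle\ge-C$ with
probability at least $1-\pi$. Let $\phi$ be smooth, convex and bounded below,
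with $\phi''\le L_G/\|\bar D\|_*^2$ and $\phi'=1$ on $[-C,\infty)$. The function
$f(X)=\phi(\langle\bar D,X\rangle)$ and the oracle
$\tG_k=\phi'(\langle\bar D,X_k\rangle)D_k$ then have the required properties.
\end{proof}

\noindent
For $L\ge2$ Muon layers of equal size with at least two rows and two columns,
the threshold for unbiased oracles therefore lies between $1/\sqrt L$ and
$17/\sqrt{L-1}$.

\section{Conclusions}\label{sec:concl}

We have determined the relative gradient error which each combination of
AdaNorm, AdaGrad and adaptive Muon blocks can tolerate. Errors proportional to
the preconditioned gradient are acceptable with any constant
\cite{GratToin26a}, whereas errors proportional to the gradient itself are
acceptable only up to $\theta_*=\sqrt{w/N}$. When $w<N$, the worst-case
complexity is polynomial in the initial gap below this threshold, with an
exactly known exponent. It is exponential at the threshold and infinite above it.

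Some questions are left open. We have not tracked the dependence of the
constants $\kappa$ on the dimension. The threshold for Muon with unbiased
oracles is only known up to a constant factor. Finally, although the example of
Section~\ref{sec:algo} shows that momentum does not raise the threshold of
diagonal AdaGrad, our upper bounds are proved for methods without momentum.

\end{document}
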